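# Worst-Case Transmission Frequency of Event-Triggered Predictive Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often an event-triggered predictive gradient coder has to transmit. The coder predicts each gradient by least squares from its last $s$ reconstructed gradients, and sends the residual when the relative error exceeds a threshold. For one predictor, lossless residuals, and smooth convex losses, we prove that the worst-case transmission frequency over horizons of at least $s$ rounds is $\exp(-\Theta(\sqrt{\log s}))$. Thus *the frequency tends to zero as the memory grows, but more slowly than any power of $s$*. Even with unlimited memory, halving the gradient of a loss with condition number $\kappa$ takes $\kappa\exp(-\Theta(\sqrt{\log\kappa}))$ transmissions in the worst case, although $O(\sqrt\kappa\log\kappa)$ suffice for quadratics. The obstruction is long periods of silence. We show that *forcing extra transmissions with a timeout lowers the worst-case total* to $O(\kappa/\sqrt s+\kappa^{2/3})$.

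## I. Introduction

Distributed learning requires agents to send high-dimensional gradients to a parameter server (PS) in every round. Since consecutive gradients are correlated, many of these messages can be skipped. Lazy aggregation reuses an old gradient until it becomes too inaccurate [3]–[5]. The look-back method of [2] rescales the last transmitted gradient, and refreshes it when an angle test fails.

Edin, Chen, Kieffer, and Johansson [1] use a least-squares (LS) predictor over the last $s$ reconstructed gradients. Its coefficients are always sent, while the residual is sent only when it is large. Related uses of past directions appear in [6], [7]. The saving in [1] comes mainly from a low residual transmission frequency, which in one experiment falls from $4.75\%$ at $s=1$ to $0.94\%$ at $s=5$. However, the analysis there concerns convergence per round, and is consistent with a residual being sent in every round.

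In this work, we ask what transmission frequency a memory of length $s$ guarantees. First, we show that the worst case is $\exp(-\Theta(\sqrt{\log s}))$, with no restriction on the dimension or the rank of the loss. Second, we show that a timeout makes the transmitted residuals square-summable, which gives a polynomially smaller frequency. Third, on quadratics the coder matches the conjugate gradient (CG) method when progress is counted in transmissions. A quadratic model therefore does not reveal the worst case.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $r_+=\max\{r,0\}$. The change of a quantity in one round is denoted by $\Delta$. Implicit constants may depend on the threshold parameter $c$, and on nothing else.

## II. System Model

We minimize a convex loss $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, using a step size $\gamma\le1/L$. If $f$ is $\mu$-strongly convex, we write $\kappa=1/(\gamma\mu)$. After replacing $f$ by $\gamma f$, the step size is one and $f$ is $1$-smooth.

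In round $t\ge0$, let $g_t=\nabla f(x_t)$. Let $V_t$ be the span of the reconstructed gradients $\tilde g_j$ with $\max\{0,t-s\}\le j<t$. The LS prediction $\hat g_t$ is the orthogonal projection of $g_t$ onto $V_t$, and the residual is $e_t=g_t-\hat g_t$. A round is *active* if $e_t$ is transmitted, and *silent* otherwise. The update is

$$
x_{t+1}=x_t-\tilde g_t,\qquad 
\tilde g_t=\begin{cases}g_t,& t\text{ active},\\ \hat g_t,& t\text{ silent}.\end{cases}\tag{1}
$$

Fix $c\in(0,1/2]$. We compare two rules:

1. **Threshold rule.** Round $t$ is active if and only if $\|e_t\|>c\|g_t\|$.
2. **Timeout rule.** In addition, a round is active whenever the preceding $\tau-1$ rounds were silent.

The first rule is Algorithm 1 of [1] for one agent and lossless residuals. The second adds a timer of the kind used in [4].

**Definition II.1 (Plateau).** Consecutive rounds starting at $a$ form a *plateau* if $\|g_t\|\ge\|g_a\|/2>0$ in all of them. Let $N(s,T)$ be the largest number of transmissions that the threshold rule makes in a plateau of at most $T$ rounds, over all dimensions, losses, and initial points. The *worst-case transmission frequency* is

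$$\phi(s)=\sup_{T\ge s}N(s,T)/T .$$

The rounds before the first one with $\|g_t\|\le\varepsilon\|g_0\|$ split into at most $\lceil\log_2(1/\varepsilon)\rceil$ plateaus. Hence an upper bound per plateau gives an upper bound for any accuracy.

## III. Predictive Coding with Several Agents

### A. Common Memory and Common Trigger

Suppose that $f=\sum_{k=1}^Kf_k$. If $f_k=f/K$, every agent in [1] follows (1). Our lower bound therefore applies to that algorithm for every $K$.

For arbitrary local losses, (1) can be implemented as follows. All agents know $V_t$, since $\tilde g_j=x_j-x_{j+1}$. Each agent sends the LS coefficients of its gradient on $V_t$, and a sketch $S_te_{k,t}$ of its residual. Here $S_t$ is a fresh, shared, normalized Gaussian matrix with $O(\log(T/\eta))$ rows. By linearity, the PS obtains $\hat g_t$ and $S_te_t$. It requests all residuals when $\|S_te_t\|>\|\hat g_t\|/3$.

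By Gaussian concentration and a union bound, $\frac23\|e_t\|\le\|S_te_t\|\le\frac43\|e_t\|$ holds in all of $T$ rounds with probability at least $1-\eta$. Then, with $c=1/5$,

$$
\|e_t\|\le\tfrac12\|g_t\|\ \text{ in silent rounds},\qquad \|e_t\|\ge c\|g_t\|\ \text{ when the threshold fires}.\tag{2}
$$

The upper bounds in Theorems IV.4 and IV.5 use the threshold only through (2). They therefore hold for this implementation, without any assumption on gradient dissimilarity.

### B. Comparison to Existing Results

The communication bound of [3] gives savings for agents whose smoothness constants are small relative to the global one. The analyses in [1], [2], [5] bound the optimization error per round. Low-rank gradient descent [8] obtains its guarantees by assuming that the gradients lie near a fixed low-dimensional subspace. To our knowledge, no dimension-free $o(T)$ bound on the number of threshold-triggered transmissions was known for this coder, nor a nearly linear lower bound with unlimited memory.

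Momentum [10] and local training [11] need only $O(\sqrt\kappa\log(1/\varepsilon))$ communication rounds, but they change the optimizer. Our question concerns what the coder itself saves.

Combining convexity with mutually orthogonal gradients is a classical idea for methods that minimize exactly over the span of past gradients; see [9]. Here the trigger fires long before that minimum is reached, and the timing of the transmissions determines the answer.

## IV. Analysis of the Transmission Frequency

Let $p_t=\|\hat g_t\|^2$ be the prediction energy. Let $r^+$ denote the first active round at or after round $r$.

### A. Energy Bounds and a Hard Instance

**Lemma IV.1 (Energy Bounds).** *Under either rule, the following hold for all $t\le b$.*

*(a) $f(x_t)-f(x_{t+1})\ge\frac12(\|\tilde g_t\|^2+p_{t+1})$.*

*(b) $\sum_{j=t}^{b-1}\big(p_{j+1}-p_t+\|\tilde g_j-g_t\|^2-\|e_t\|^2\big)\le0$.*

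*(c) $\sum_{j=t}^{b-1}\|\tilde g_j\|^2\le4(b-t)\|g_t\|^2$.*

*(d) If $r\le t$ and rounds $r,\dots,t-1$ are silent, then $p_t\le p_r$ and $\|g_t\|^2\le5\|\tilde g_r\|^2$.*

*Proof.* See Appendix A. ∎

By (a) and (2), every round decreases $f$ by at least $\frac38\|g_t\|^2$. In the strongly convex case, $f(x_a)-\min f\le\kappa\|g_a\|^2/2$. Hence, under either rule,

$$\text{a plateau has at most }6\kappa\text{ rounds}.\tag{3}$$

Next, we measure how much the prediction energy varies in a block $I$ of consecutive rounds. For an integer $n\ge18$, let $\delta=2^{-n}$, $M=\delta^{-5}$, and $q_r=p_r+5\delta\|\tilde g_r\|^2$. Define

$$
Q(I)=\sum_{r\in I}\|\tilde g_r\|^2,\qquad 
\Phi(I)=\Big(|I|\sum_{r\in I}\big(q_r-\min_Iq\big)\Big)^{1/2}.
$$

**Lemma IV.2 (Block Bounds).** *Under the threshold rule, let $I$ be a block of length $\ell\le s$ on which $\|g_t\|\ge1/2$.*

*(a) The number of active rounds in $I$ is at most*
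$$\tfrac3c\Phi(I)+\tfrac7c\sqrt{\delta\ell Q(I)}+\delta^{-4}+\delta\ell+1 .$$

*(b) If $I$ is split into $M$ equal blocks, then the blocks $J$ that contain an active round satisfy*
$$\sum_J\Phi(J)\le0.99\,\Phi(I)+2\sqrt{\delta\ell Q(I)} .$$

*Proof.* See Appendix B. ∎

**Lemma IV.3 (Hard Instance).** *For all large $n$, there are numbers $T_n\le\kappa_n$, both of size $2^{n^2+\Theta(n)}$, with the following property. For every $\kappa\ge\kappa_n$, there is a $1$-smooth, $1/\kappa$-strongly convex loss on which, for every $s\ge T_n$, the first $T_n$ rounds of the threshold rule form a plateau with at least $2^{n^2}$ transmissions.*

*Proof.* See Appendix C. ∎

The construction has a mechanical interpretation. A slowly moving coordinate causes a transmission by compressing a spring against a coordinate that is not yet in memory. Each such spring leaves a lasting drag, which limits repetition. To avoid this limit, the loss stores energy during a long silence, with the residual held below the threshold. That energy then drives a new, slower coordinate, which carries further springs and eventually almost stops. Each level of this recursion multiplies the number of transmissions by $2^n$, and loses only a constant factor in frequency.

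### B. The Threshold Rule

**Theorem IV.4.** *There are constants $C,\alpha,\beta>0$ such that, for all $s,T\ge2$,*

$$N(s,T)\le CT\exp\big(-\alpha\sqrt{\log\min\{s,T\}}\big),\tag{4}$$

$$N(s,T)\ge T\exp\big(-\beta\sqrt{\log T}\big)\quad\text{if }s\ge T.\tag{5}$$

*Consequently, as $s\to\infty$,*
$$\phi(s)=\exp\big(-\Theta(\sqrt{\log s})\big).$$

*For strongly convex losses and any $s\ge\kappa$, the worst-case number of transmissions before the gradient norm is halved is $\kappa\exp(-\Theta(\sqrt{\log\kappa}))$ as $\kappa\to\infty$.*

*Proof.* The right side of (4) is nondecreasing in $T$ up to a constant factor, so consider a plateau of exactly $T$ rounds. Replacing $f(x)$ by $f(hx)/h^2$ for a suitable $h>0$, we may assume that its first gradient has norm one. By Lemma IV.1(c), its total $Q$ is at most $4T$.

Let $n$ be the largest integer with $2^{5n(n+1)}\le\sqrt{\min\{s,T\}}$. We may assume $n\ge18$, since otherwise (4) holds for large $C$. Discard at most $\sqrt T$ rounds and split the rest into blocks of length $M^{n+1}$. Subdivide each block into $M$ parts, $n$ times.

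Let $\Phi_k$ be the sum of $\Phi$ over the blocks of depth $k$ that contain an active round. Since $q_r\le2\|\tilde g_r\|^2$, the Cauchy–Schwarz inequality and Lemma IV.2(b) give

$$\Phi_0\le3T,\qquad \Phi_{k+1}\le0.99\,\Phi_k+4\sqrt\delta\,T.$$

Thus $\Phi_n\le(3\cdot0.99^n+400\sqrt\delta)T$. The final blocks have length $M$. Applying Lemma IV.2(a) to them bounds the number of transmissions by

$$\tfrac3c\Phi_n+\tfrac{14}c\sqrt\delta\,T+3\delta T+\sqrt T=O(0.99^nT).$$

This proves (4).

For (5) with large $T$, use Lemma IV.3 with the largest $n$ such that $T_n\le T$. Then $2^{n^2}\ge T2^{-O(n)}$ and $n\le\sqrt{\log_2T}$. Bounded $T$ is covered by increasing $\beta$.

The claim on $\phi$ follows from (4), and from (5) with $T=s$. The last claim follows from (3), (4), and Lemma IV.3 with the largest $n$ such that $\kappa_n\le\kappa$. ∎

**Remark IV.1.** Every residual in the hard instance has at most one nonzero entry. The lower bounds therefore also hold with the Top-$L$ sparsifiers considered in [1].

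### C. The Timeout Rule

**Theorem IV.5.** *Under the timeout rule with $s\ge16\tau^2$, for every round $a$,*

$$\sum_{t\ge a,\ t\text{ active}}\|e_t\|^2\le1600\,\tau^2\|g_a\|^2.\tag{6}$$

*Hence a plateau of $T$ rounds has at most $\lceil T/\tau\rceil+6400\,\tau^2/c^2$ transmissions, including the forced ones.*

*Proof.* Inequality (6) is proved in Appendix D. In a plateau starting at $a$, each firing of the threshold contributes at least $c^2\|g_a\|^2/4$ to the sum. Forced transmissions are at least $\tau$ rounds apart. ∎

**Remark IV.2.** For $s\ge16$, take $\tau=\lfloor\min\{\sqrt s/4,\kappa^{1/3}\}\rfloor$. By (3), halving the gradient then takes $O(\kappa/\sqrt s+\kappa^{2/3})$ transmissions. Similarly, for large $s$, the choice $\tau=\lfloor s^{1/3}\rfloor$ gives frequency $O(s^{-1/3})$ over all horizons $T\ge s$. By Theorem IV.4, the threshold rule alone achieves no polynomial saving in either sense.

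### D. Quadratic Losses

The next proof uses the sign structure of Lanczos matrices, which is also the basis of the monotonicity results in [12].

**Proposition IV.6.** *Let $f$ be a strongly convex quadratic, and use the threshold rule with unlimited memory. Let $x_j^{\rm CG}$ be the $j$-th CG iterate from $x_0$. If $j\ge1$ residuals were sent before round $t$, then $\|e_t\|\le\|\nabla f(x_j^{\rm CG})\|$. Hence $O(\sqrt\kappa\log(\kappa/(c\varepsilon)))$ transmissions occur before $\|g_t\|\le\varepsilon\|g_0\|$.*

*Proof.* Translate so that $x_0=0$. Use the Lanczos basis $b_1=-g_0/\|g_0\|,b_2,\dots$, with signs chosen so that the tridiagonal Hessian $H$ has nonpositive off-diagonal entries. By induction, $V_t=\operatorname{span}(b_1,\dots,b_j)$ and $e_t=H_{j+1,j}(x_t)_j\,b_{j+1}$, with $e_t=0$ if the Lanczos process has terminated.

The matrix $I-H$ is entrywise nonnegative, and
$$-g_{t+1}=(I-H)(-\tilde g_t)+(\tilde g_t-g_t).$$
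Thus $g_t\le0$ and $x_t\ge0$ entrywise for all $t$. The leading $j\times j$ block of $H$ satisfies $H_j^{-1}=\sum_k(I-H_j)^k\ge0$, so $x_j^{\rm CG}-x_t=-H_j^{-1}\hat g_t\ge0$. It follows that
$$\|e_t\|\le|H_{j+1,j}|\,(x_j^{\rm CG})_j=\|\nabla f(x_j^{\rm CG})\|.$$

By the standard CG estimate, the right side is at most $2\sqrt\kappa\,e^{-2j/\sqrt\kappa}\|g_0\|$. Another transmission requires this to exceed $c\|g_t\|$. ∎

## V. Conclusions

LS prediction with a long memory makes the transmission frequency small on all smooth convex losses, but only at the rate $\exp(-\Theta(\sqrt{\log s}))$. A timeout turns this into a polynomial saving, with the same bound (3) on the number of rounds.

The results are asymptotic, and the constants in Theorem IV.4 are far from practical memory lengths. The lower bound on $\phi(s)$ comes from horizons up to $s$; for fixed $s$ and $T\to\infty$, we prove only the upper bound. Upper bounds for quantized residuals, and for heterogeneous agents with private memories, remain open.

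## Appendix

### A. Proof of Lemma IV.1 (Energy Bounds)

The projection of $g_t$ onto $V_{t+1}$ is $\tilde g_t$. This is clear in an active round. In a silent round, it follows from $\hat g_t\in V_{t+1}\subseteq V_t$.

We apply the inequality for convex $1$-smooth functions [10, Thm. 2.1.5], and then project onto $V_{t+1}$:

$$
\begin{aligned}
f(x_t)-f(x_{t+1})&\ge\langle g_{t+1},\tilde g_t\rangle+\tfrac12\|g_{t+1}-g_t\|^2\\
&\ge\langle\hat g_{t+1},\tilde g_t\rangle+\tfrac12\|\hat g_{t+1}-\tilde g_t\|^2 .
\end{aligned}
$$

This is (a). Summing it and using convexity at $x_t$ gives

$$\sum_{j=t}^{b-1}\big(\|\tilde g_j\|^2+p_{j+1}\big)\le2\sum_{j=t}^{b-1}\langle g_t,\tilde g_j\rangle.\tag{7}$$

Since $\|g_t\|^2=p_t+\|e_t\|^2$, this is (b). Dropping $p_{j+1}$ and applying Cauchy–Schwarz gives (c).

For $b=t+1$, (7) reads $p_{t+1}\le\|\tilde g_t\|^2$. So $p$ does not increase after a silent round. If $r<t$, smoothness and (2) give
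$$\|g_t\|\le\|g_{t-1}\|+\|\tilde g_{t-1}\|\le(2/\sqrt3+1)\|\tilde g_r\|.$$
The case $r=t$ follows directly from (2). This proves (d). ∎

### B. Proof of Lemma IV.2 (Block Bounds)

Write $I=\{a,\dots,b\}$, $Q=Q(I)$, $\Phi=\Phi(I)$, $m=\min_Iq$, and $W=\sum_I(q_r-m)$. Let $X=x_a-x_b$, so that $\|X\|^2\le\ell Q$.

For active $t\in I$, let $d_t$ be the component of $g_t$ orthogonal to $\tilde g_a,\dots,\tilde g_{t-1}$. These vectors are mutually orthogonal. Since $\ell\le s$, we also have $\|d_t\|\ge\|e_t\|\ge c/2$.

Call an active round $t$ *bad* if $|\langle d_t,X\rangle|>\delta^2\|d_t\|\|X\|$. By Bessel's inequality, at most $\delta^{-4}$ rounds are bad. Call an active round $t$ *good* if it is not bad and $b-t\ge\delta\ell$.

Let $t$ be good, and put $h=g_t-d_t$. For $t\le j<b$,

$$\|\tilde g_j-g_t\|^2-\|e_t\|^2\ge\|\tilde g_j-h\|^2-2\langle d_t,\tilde g_j\rangle .$$

Since $h\in V_j$, the first term on the right is at least $c^2/4$ when $j$ is active. Moreover,

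$$2\sum_{j=t}^{b-1}\langle d_t,\tilde g_j\rangle=2\langle d_t,X\rangle\le2\delta^2\|g_t\|\sqrt{\ell Q}\le\delta(b-t)\|g_t\|^2+\delta Q.$$

Let $N_t$ count the active rounds in $[t,b)$. Lemma IV.1(b) now gives

$$(b-t)(p_t+\delta\|g_t\|^2)\ge\sum_{j=t+1}^bp_j+\tfrac{c^2}4N_t-\delta Q.$$

If $r\in I$ and $r^+=t$, then $q_r\ge p_t+\delta\|g_t\|^2$ by Lemma IV.1(d). Replacing $p_j$ by $q_j$ and subtracting $(b-t)m$, we obtain

$$\ell(q_r-m)\ge\sum_{j=t+1}^b(q_j-m)+\tfrac{c^2}4N_t-6\delta Q.\tag{8}$$

*Part (a).* Suppose there are $N'$ good rounds. Summing (8) over them with $r=t$ gives $\Phi^2\ge c^2N'^2/8-6\delta\ell Q$. At most $\delta^{-4}+\delta\ell+1$ active rounds are not good, which proves (a).

*Part (b).* We may assume $W>0$. For a sub-block $J$, let $W_J=\sum_J(q_r-m)$, so that $\Phi(J)^2\le\ell W_J/M$. Let $\eta W$ be the part of $W$ that comes from the second half of $I$. Call a round $r$ in the first half *regular* if $r^+$ is good and lies in the first half. The sub-blocks that contain an active round fall into three groups.

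- *Blocks in the second half.* By Cauchy–Schwarz, they contribute at most $\Phi\sqrt{\eta/2}$.

- *Blocks in the first half with an irregular round.* The irregular rounds form at most $\delta^{-4}+1$ intervals, each silent except possibly at its right endpoint. A block that meets such an interval and contains an active round must contain an endpoint of the interval. There are thus at most $4\delta M$ such blocks, and they contribute at most $2\sqrt\delta\,\Phi\le0.004\,\Phi$.

- *Blocks of regular rounds.* By (8), $\min_Jq\ge m+(\eta W-6\delta Q)/\ell$. Hence
$$\Phi(J)\le\sqrt{\tfrac\ell M\big(W_J-\tfrac{\eta W}M\big)_+}+\tfrac1M\sqrt{6\delta\ell Q}.$$
The second terms sum to at most $2\sqrt{\delta\ell Q}$. The first terms sum to at most $\Phi\sqrt{(1-\eta)/2}$, by Cauchy–Schwarz. For $\eta>0$ they also sum to at most $\Phi(1-\eta)/(2\sqrt\eta)$, because $\sqrt{(x-y)_+}\le x/(2\sqrt y)$ for $x\ge0$ and $y>0$.

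It remains to note that

$$\sqrt{\tfrac\eta2}+\min\Big\{\sqrt{\tfrac{1-\eta}2},\ \tfrac{1-\eta}{2\sqrt\eta}\Big\}\le\sqrt{\tfrac16}+\sqrt{\tfrac13}<0.986 .$$

Indeed, the left side with the first option is increasing on $[0,1/3]$, and with the second it is decreasing on $[1/3,1]$. ∎

### C. Proof of Lemma IV.3 (Hard Instance)

Asymptotic notation refers to $n\to\infty$, uniformly over nodes and rounds. For $0\le i\le n$, set

$$A=2^n,\quad B=10^7,\quad\sigma_i=B^{i-3n},\quad\rho=\sigma_n,\quad D_i=(1000A)^i\sigma_0^{-3},$$

$$T_n=7D_n,\qquad Z=1.1\sqrt{1-c^2}/c>1.9,\qquad\kappa_n=3ZT_n/\sigma_0^2 .$$

**1) The loss.** Take a complete $A$-ary tree of height $n$. The root has one coordinate $z$, and its *clock* is $\rho z/Z$. Every other node has three coordinates $y,v,w$, and its clock is $y$.

Consider a node of height $i<n$ that is the $j$-th child of a parent with clock $Y$. Write $\sigma=\sigma_i$, $D=D_i$, $\nu=\sigma_i\sigma_{i+1}=B\sigma^2$, and

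$$u=\sigma\big(Y-\sigma_{i+1}(5D_{i+1}+1000(j-1)D)\big).$$

Note that $\nu=o(\sigma)$ and $\nu D\ge1/\sigma_0$. The node has four springs, with the following arguments and forces:

$$
\begin{aligned}
r_1&=u-y,&\lambda_1&=(r_1)_+/8,\\
r_2&=u-\nu D-v,&\lambda_2&=(r_2)_+/8,\\
r_3&=u-2\nu D-64\sigma v-w,&\lambda_3&=\min\{(r_3)_+/8,\,1/2\}+(r_3-\nu D)_+/8,\\
r_4&=v-y,&\lambda_4&=\min\{(r_4)_+/8,\,\sigma\}.
\end{aligned}
$$

The energy of a spring is the integral of its force from $0$ to its argument. We start at $x_0=0$ and define

$$f(x)=-Zz+\frac{\|x\|^2}{2\kappa}+\text{(sum of all spring energies)}.$$

Let $R$ be the matrix of the linear parts of the arguments. Up to an error of norm $O(\rho\sqrt A)=o(1)$, it is block diagonal, with blocks $(y,v,w)\mapsto(-y,-v,-w,v-y)$ of norm $\sqrt3$. For nonnegative forces,
$$(\lambda_1+\lambda_4)^2+(\lambda_2-\lambda_4)^2+\lambda_3^2\ge\tfrac13\textstyle\sum_l\lambda_l^2 .$$
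Therefore

$$\|R\|\le2,\qquad\|R^{\mathsf T}\lambda\|\ge\|\lambda\|/2\quad\text{for }\lambda\ge0.\tag{9}$$

The same bounds hold for the submatrix belonging to any set of non-root nodes. All forces are nondecreasing and $1/8$-Lipschitz, so $f$ is $1$-smooth and $1/\kappa$-strongly convex.

**2) Invariants.** A non-root node is *dormant* until the first round with $u>0$, and its age $k$ is counted from that round. It is *loading* for $k<4D$. It is then *running* as long as $\lambda_4=\sigma$, and *retired* from then on. The root is always running.

The *drag* on a node of height $i$ is $\sigma_{i-1}$ times the sum of $\lambda_1+\lambda_2+\lambda_3$ over its children. It is zero for leaves. We prove the following by induction on $t<T_n$.

- **(I1)** $V_t$ is spanned by coordinate axes, and $e_t$ has at most one nonzero entry. For $t\ge1$, it is sent exactly when $\|e_t\|>\theta_t$, for some $\theta_t\in[1,2]$. Also, $Z/2\le\|g_t\|\le3Z$.
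- **(I2)** The loading and running nodes form a path from the root. Descendants of dormant or loading nodes are dormant, and descendants of retired nodes are retired.
- **(I3)** A running node of height $i$ has drag at most $10\sigma_i/B$, and its clock advances by $(1\pm0.01)\sigma_i$.

A coordinate stays *locked* at zero until its residual is sent, and is *free* from that round on. Round $0$ frees $z$. By (I1), $\|x_t\|/\kappa\le\sigma_0^2$. Up to this error, free coordinates move according to

$$\Delta y=\lambda_1+\lambda_4-\text{drag},\qquad\Delta v=\lambda_2+64\sigma\lambda_3-\lambda_4,\qquad\Delta w=\lambda_3.\tag{10}$$

Steps 3–5 describe the state in round $t$, using the invariants only in earlier rounds. Step 6 closes the induction.

**3) Loading.** Dormant nodes have zero coordinates and zero forces. While a node is loading or running, (I2) and (I3) give $\Delta u=(1\pm0.01)\nu$. During loading there is no drag. Hence $y\ge0$, and also $v\ge0$, since $\lambda_4\le v/8$.

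Associate springs $1,2,3$ with the coordinates $y,v,w$ and with the numbers $\xi=2\nu,2\sigma,2\nu$, respectively. Until the node retires, (10) and (I3) give

$$\Delta r_l\le\xi\ \text{ while the coordinate is locked},\qquad\Delta r_l\le\xi-\lambda_l\ \text{ once it is free}.$$

Suppose the coordinate is freed when its force first exceeds $\theta_t$. Then the force never exceeds $2+o(1)$. Within $O(\nu D)=o(\sigma D)$ rounds of the release, it falls to at most $2\xi$. It stays there until retirement, because $r-\lambda_l(r)$ is nondecreasing.

The three releases occur one at a time. At first only $\lambda_1$ is nonzero, and $y$ is freed by age $O(1/\nu)=o(D)$. Next, $v$ is freed within $o(D)$ rounds after $u$ passes $\nu D$, and $\lambda_3=\lambda_4=0$ until then. Finally, $\lambda_3=0$ until $u$ passes $2\nu D$.

Summing (10) up to any age $k\le4D$ gives

$$0\le y\le4.1\sigma D,\qquad0\le v\le800\sigma D.\tag{11}$$

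Thus $|r_3-\nu(k-2D)|\le0.05\nu D$ while $w$ is locked. It follows that $\lambda_3\le1/2$ up to age $2.9D$, with equality from age $2.1D$. This force is below the threshold, so $w$ stays locked until then. It is freed by age $3.1D$.

At age $4D$ we therefore have $\lambda_1,\lambda_3\le4\nu$, $\lambda_2\le4\sigma$, and

$$v\ge32\sigma(0.8D)-1.01\sigma(4D)>21.5\sigma D,\qquad v-y\ge17\sigma D .$$

**4) Running.** Here $\Delta y=(1\pm0.01)\sigma$ and $\Delta v\ge-1.01\sigma$. The gap $v-y$ shrinks by at most $2.02\sigma$ per round, so the node runs for at least $8D$ rounds.

Also, $\Delta(v+y)\ge-0.02\sigma$ and $v\ge y$. While the node runs, up to age $500D$, this gives $v\ge5\sigma D>u$ and hence $\lambda_2=0$. The gap then shrinks by at least $1.98\sigma$ per round. By (11), the node retires before age $410D$. At retirement, its four springs have total energy at most $70\sigma^2$.

These bounds fix the schedule. Consecutive siblings start loading at least $980D$ rounds apart. By (11), no child starts loading before its parent runs. If the parent has height $i$, all its children start loading within its first $6.1D_i$ running rounds, and retire within its first $7D_i$ running rounds. The same holds for the root. This proves (I2), and shows that any two retirements are at least $D_0$ rounds apart.

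**5) Retired nodes.** Let $E$, $\lambda$, and $r$ be the total energy, the forces, and the arguments of the springs of retired nodes. Let $R'$ be the corresponding submatrix of $R$. The coordinates of retired nodes are free and occur in no other springs. Hence
$$\Delta r=-R'R'^{\mathsf T}\lambda+\zeta,$$
where $\zeta$ accounts for the running clocks and the term $x_t/\kappa$.

At most $3An$ of these springs involve a running clock. So $\|\zeta\|\le2\rho^2\sqrt{3An}+2\sigma_0^2=o(\sigma_0)$. Apart from new retirements, (9) gives

$$\Delta E\le\langle\lambda,\Delta r\rangle+\tfrac1{16}\|\Delta r\|^2\le-\tfrac1{16}\|\lambda\|^2+5\|\zeta\|^2 .$$

A spring with force $\lambda_l$ has energy at least $4\lambda_l^2$, with equality if $\lambda_l<\sigma_0$. Therefore
$$\min\{E/4,\sigma_0^2\}\le\|\lambda\|^2\le E/4 .$$

So $E$ falls by at least $\sigma_0^2/32$ when $E\ge4\sigma_0^2$, and otherwise stays below $5\sigma_0^2$. A retirement adds at most $70\rho^2$, which is dissipated in $O(\rho^2/\sigma_0^2)=o(D_0)$ rounds, before the next retirement. Consequently $E\le75\rho^2$ and $\|\lambda\|\le5\rho$.

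**6) Closing the induction.** A running node of height $i$ has at most one child that is loading or running. Its drag is thus at most
$$\sigma_{i-1}\big(9+5\rho\sqrt{3A}\big)\le10\sigma_i/B .$$
Together with (10) and $\lambda_1\le4\nu$, this proves (I3) for non-root nodes. For the root, it gives $\partial_zf=-Z+o(1)$, and (I3) follows as well.

By Step 3, at most one locked coordinate has a nonzero partial derivative. A transmission therefore adds exactly that axis to the memory. No axis is forgotten, since $s\ge T_n$.

Among the at most $4n$ springs on the path in (I2), at most one has force above $4\rho$, and that force is at most $2+o(1)$. With Step 5, the part of $g_t$ orthogonal to the $z$-axis has norm at most $2+o(1)$. The test $\|e_t\|>c\|g_t\|$ is equivalent to $\|e_t\|>\theta_t$, where

$$\theta_t=1.1\,\|\hat g_t\|/Z\in[1,2].$$

This proves (I1).

Since $\|g_0\|=Z$, the first $T_n$ rounds form a plateau. By Step 4, every non-root node completes its loading within these rounds. There are thus at least $A^n=2^{n^2}$ transmissions. ∎

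### D. Proof of Inequality (6)

Let $m=16\tau^2\le s$ and $Q_0=\sum_{r=a}^{a+m-1}\|\tilde g_r\|^2$. Define $\Gamma(t,j)=\|\tilde g_j-g_t\|^2-\|e_t\|^2$ for $j\ge t$, and $\Gamma(t,j)=0$ for $j<t$. By Lemma IV.1(b) and (d), for all $b>r$,

$$\sum_{j=r}^{b-1}\Gamma(r^+,j)\le\sum_{j=r}^{b-1}(p_r-p_{j+1}).$$

Fix an active round $t^*\ge a+m$. Sum this inequality over $b=r+1,\dots,r+m$ and over $r=a,\dots,t^*$. For each value of $j-r$, the right side telescopes in $r$ to at most $Q_0$. We obtain

$$\sum_{r=a}^{t^*}\ \sum_{j\ge r}(m-j+r)_+\,\Gamma(r^+,j)\le m^2Q_0.\tag{12}$$

Fix $j$, and consider the active rounds $t\in[a,t^*]\cap(j-m,j]$. Put

$$\omega_t=\sum_{r\ge a:\ r^+=t}(m-j+r)_+,\qquad\Omega_t=\sum_{r=a}^t(m-j+r)_+ .$$

The terms of (12) with this $j$ sum to $\sum_t\omega_t\Gamma(t,j)$.

Let $d_t$ be the component of $g_t$ orthogonal to all $\tilde g_i$ with $\max\{a,j-m\}\le i<t$. These vectors are mutually orthogonal, and $\|d_t\|\ge\|e_t\|$ because $m\le s$. Let $\beta_t=\langle\tilde g_j,d_t\rangle/\|d_t\|$, with $\beta_t=0$ if $d_t=0$. Since $g_t\perp d_{t'}$ for $t'>t$, Bessel's inequality gives

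$$\|\tilde g_j-g_t\|^2\ge(\beta_t-\|d_t\|)^2+\sum_{t'>t}\beta_{t'}^2 .$$

Hence $\sum_t\omega_t\Gamma(t,j)\ge\sum_tF(t,j)$, where

$$F(t,j)=\omega_t(\beta_t-\|d_t\|)^2+(\Omega_t-\omega_t)\beta_t^2-\omega_t\|e_t\|^2 .$$

Minimizing over $\beta_t$ gives $F(t,j)\ge-(\omega_t^2/\Omega_t)\|e_t\|^2$. When $j=t$, we have $\beta_t=\|d_t\|$, and so $F(t,t)\ge(\Omega_t-2\omega_t)\|e_t\|^2$. We now fix $t$ and sum over its $m$ values of $j$.

- If $t\ge a+m$, let $k=m-j+t$. Then $\Omega_t=k(k+1)/2$, and the timeout gives $\omega_t\le\tau k$. Thus $\omega_t^2/\Omega_t\le2\tau^2$, and
$$\sum_jF(t,j)\ge\big(\tfrac12m^2-2\tau m-2\tau^2m\big)\|e_t\|^2\ge\tfrac14m^2\|e_t\|^2 .$$

- If $t<a+m$, Lemma IV.1(d) gives
$$F(t,j)\ge-\omega_t\|g_t\|^2\ge-5m\sum_{r\ge a:\ r^+=t}\|\tilde g_r\|^2 .$$
These rounds contribute at least $-5m^2Q_0$ in total.

By (12), the active rounds in $[a+m,t^*]$ have total residual energy at most $24Q_0$. The active rounds in $[a,a+m)$ add at most $Q_0$. Letting $t^*\to\infty$ and using $Q_0\le4m\|g_a\|^2$ from Lemma IV.1(c), we obtain the bound $100m\|g_a\|^2=1600\tau^2\|g_a\|^2$. ∎
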